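# Relative Gradient Norms Locate a Shifted Layer, but Not Always at Their Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

An inexpensive way to decide which layer of a pre-trained network to fine-tune is to favor the layer with the largest relative gradient norm (RGN). We ask whether this rule finds the layer in which a shift actually occurred. For wide networks near a Gaussian initialization and small random shifts, we compute the limiting RGN of every layer at every sample size. With a centered nonlinearity there is a sharp threshold: the rule selects the shifted layer above it and the first layer below it. The threshold is linear in the width and exponential in the depth of the shift. With plain ReLU, two examples suffice, but more data can make the rule fail. In balanced linear networks, the largest RGN is always at the first or last layer, and the *smallest* expected squared RGN is at the mirror image of the shifted layer. Finally, in the wide networks above, a second difference of gradient norms across depth recovers the size of the shift in every layer from one labeled example.

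## 1 Introduction

When a pre-trained model is adapted with little target data, it matters which parameters are allowed to move. Lee et al. (2023) found that tuning a single block, which they call *surgical fine-tuning*, can beat tuning the whole network, and that the best block depends on the shift. To avoid one training run per block, they proposed Auto-RGN, which gives each layer a learning rate that increases with the ratio of its gradient norm to its parameter norm. When they added noise to one block of a ResNet, tuning that block worked best, and Auto-RGN gave it the most weight.

It is not clear why this should happen. An error in one layer changes the output, and backpropagation then sends a gradient to every layer. Later experiments also found that rankings of layers by gradient norm depend mostly on the architecture and little on the task (Quélennec et al., 2025). We therefore ask: **when does the largest gradient mark the layer that shifted?**

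We answer this for fully connected networks under a version of the noise experiment. For centered activations, the squared RGN splits into two explicit terms. One comes from agreement between different examples and peaks exactly at the shifted layer. The other comes from individual examples and peaks at the first layer. Their competition produces a sharp sample threshold. We then show that changing the activation, or pre-training until the layers are balanced, changes the answer qualitatively.

Our main contribution is this characterization of when the largest RGN is at the shifted layer (Section 3). It also yields better criteria (Section 4). One of them locates all shifted layers from a single example, although for centered activations no method can repair a constant fraction of the shift with a sample size sublinear in the width.

## 2 Locating a Shift: Selecting Layers by Gradient Norm

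**Networks.** Fix a depth $L\ge2$. The widths $d_0,\dots,d_L$ grow with a parameter $d$, and $d_l/d\to\gamma_l\in(0,\infty)$. *Equal widths* means $d_l=d$ for all $l$. The input $x$ is uniform on the sphere of radius $\sqrt{d_0}$, and
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f(x)=z_L .$$
The activation is Lipschitz, continuously differentiable outside a finite set, and satisfies $\mathbb E\phi(Z)^2=1$ for $Z\sim N(0,1)$. Put
$$\mu=(\mathbb E\phi'(Z))^2,\qquad \chi=\mathbb E\phi'(Z)^2,\qquad \kappa=\mathbb E\phi'(Z)^4/\chi^2 .$$

**Pre-training.** The initial weights $W_l^0$ have independent $N(0,1/d_{l-1})$ entries. The pre-trained weights $W$ may depend on $W^0$ in any way, subject to one of two conditions. Unmarked norms are Euclidean or Frobenius.

- **(C) Centered activation.** $\mathbb E\phi(Z)=0$ and $\mu>0$. The weights satisfy $\|W_l-W^0_l\|=o_P(\sqrt d)$ and $\|W_l\|_{\rm op}=O_P(1)$, and $\|\mathbb E_xh_l\|=O_P(1)$ for $l<L$.
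- **(R) Plain ReLU.** $\phi(z)=\sqrt2\max(z,0)$, so $\chi=1$ and $\kappa=2$. The weights satisfy $\|W_l-W_l^0\|_{\rm op}=o_P(1)$.

Both say that pre-training makes a small relative change to each layer. The last requirement in (C) is automatic if $\phi$ is odd or $W=W^0$. For odd $\phi$, (C) thus allows any update of rank $o(d)$ and bounded operator norm. Under (C), the Hermite expansion shows that $\mu<1<\chi$ unless $\phi$ is linear.

**Shifts.** Source labels are $f(x)$. Target labels are $\tilde f(x)$, computed with the weights
$$\tilde W_l=c_lW_l+\sigma_l\Xi_l,\qquad |1-c_l|\le\sigma_l^2,$$
where $\Xi$ is a copy of $W^0$ independent of $(W^0,W)$. Layer $j$ is *shifted* if $\sigma_j>0$. Taking $c_l=1$ gives additive noise. If $c_l=\sqrt{1-\sigma_l^2}$ and $W=W^0$, the pair $(W,\tilde W)$ is exchangeable, so the noise can equally be viewed as added to the model, as in the original experiment.

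Write $s^2=\sum_l\sigma_l^2>0$. Except in Section 3.4, we let $d\to\infty$ and $s\to0$ **at arbitrary relative rates**. "With high probability" means with probability tending to one.

**Selection rule.** We observe $n=n(d)\ge1$ independent target examples. Let $g_i(x)$ be the gradient of $\frac12\|f(x)-y\|^2$ with respect to $W_i$, at the label $y=\tilde f(x)$. Define
$$\mathrm{RGN}_i=\frac{\|\frac1n\sum_{a=1}^ng_i(x_a)\|}{\|W_i\|}.$$
The *selected layer* maximizes $\mathrm{RGN}_i$. It is the layer to which Auto-RGN gives the largest learning rate when fine-tuning begins.

The shifted layer is the natural one to look for. In a linear network with additive noise in layer $j$, gradient flow on that layer converges to the minimum-norm interpolating update. This is the posterior mean of the noise, so it minimizes the expected target loss at every sample size.

## 3 Analysis of Relative Gradient Norms

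### 3.1 Signal and Sampling Noise: The Gradient Profile Across Depth

Define
$$A_i=\sum_{k=0}^{i-1}\frac{\mu^{2(i-1-k)}}{\gamma_k},\qquad B_i=\sum_{k=i}^{L}\frac{\mu^{2(k-i)}\chi^{2(L-k)}}{\gamma_k},$$
$$M_{ij}=\mu^{2|i-j|}A_{\min(i,j)}B_{\max(i,j)},\qquad N_{ij}=\chi^{2L-i-j}\Big(\frac1{\gamma_L}+\kappa\sum_{l=\max(i,j)}^{L-1}\frac1{\gamma_l}\Big).$$

**Theorem 1.** *Under (C), for every sequence of sample sizes and every layer $i$,*
$$\mathrm{RGN}_i^2=(1+o_P(1))\,\frac{\gamma_{i-1}\gamma_L^2}{\gamma_i}\sum_{j=1}^L\sigma_j^2\Big(M_{ij}+\frac dn\,N_{ij}\Big).$$

The term $M_{ij}$ describes the population gradient. It is a product of two similarities, one between the inputs of layers $i$ and $j$ and one between their Jacobians to the output. Each random layer between them weakens the match, and $M_{ij}$ is uniquely maximized over $i$ at $i=j$. For linear networks of equal widths it is the tent $\min(i,j)\,(L+1-\max(i,j))$.

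The term $N_{ij}$ describes the gradient of one example. It grows by a factor of at least $\chi$ with each step toward the input, wherever the shift is. The proof is in Appendix A.2.

### 3.2 How Many Examples Does the Largest Gradient Need?

**Theorem 2.** *Assume (C), equal widths and nonlinear $\phi$.*

*(a) For every sequence of sample sizes, the selected layer is with high probability either a shifted layer or the first layer.*

*(b) Suppose that only layer $j\ge2$ is shifted and $n/d\to\alpha\in[0,\infty]$. Let*
$$\alpha_j=\frac{(\chi^{j-1}-1)\,\big(1+\kappa(L-j)\big)}{\big(\sum_{k=0}^{j-2}\mu^{2k}\big)\big(\sum_{k=0}^{L-j}(\mu/\chi)^{2k}\big)} .$$
*With high probability, the selected layer is $j$ if $\alpha>\alpha_j$, and is $1$ if $\alpha<\alpha_j$.*

As data accumulate, the selection jumps from the first layer to the correct one without visiting the layers in between. Both sums in the denominator are bounded independently of depth, so $\alpha_j$ grows exponentially in $j$.

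For example, a ReLU standardized to mean zero and variance one has $\chi=\pi/(\pi-1)$, $\mu=\chi/2$ and $\kappa=2$. Finding a shift in the last layer then takes about $14d$ examples at depth 10 and about $670d$ at depth 20. With few examples, a large first-layer gradient is therefore no evidence of an early shift. The proof is in Appendix A.3.

### 3.3 Plain ReLU: Can More Data Hurt?

Without centering, the hidden representations of unrelated inputs have overlap of constant order. Agreement between examples is then visible at once.

**Theorem 3.** *Assume (R) and equal widths, and suppose that only layer $j$ is shifted. The following hold with high probability.*

*(a) If $n=2$, the selected layer is $j$.*

*(b) If $j\ge3$, the selected layer is $j$ for every sequence $n\ge2$.*

*(c) If $j=2$, $L\ge5$ and $n\to\infty$, the selected layer is $3$.*

The overlap between unrelated inputs rises with depth, which favors later layers. Between layers 2 and 3 it rises fast enough to move the peak of the population gradient. Sampling noise favors earlier layers and hides this error when $n$ is small. The proof is in Appendix A.4.

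### 3.4 Balanced Networks: The Smallest Gradient Marks the Mirror Layer

We next consider pre-training that aligns neighboring layers. A linear network is *balanced* if $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l<L$. This holds at every critical point of a differentiable loss with uniform weight decay, and it is preserved by gradient flow (Arora et al., 2018). All layers then have the same nonzero singular values.

**Theorem 4.** *Consider a nonzero balanced linear network.*

*(a) For any widths, any target data and any differentiable loss,*
$$\mathrm{RGN}_i^2\le \mathrm{RGN}_{i-1}\,\mathrm{RGN}_{i+1}\qquad(1<i<L).$$
*In particular, the maximum is attained at the first or last layer.*

*(b) Take equal widths and the population squared loss, and shift only layer $j$, by any amount. Let $\lambda_1,\dots,\lambda_d$ be the squared singular values of a layer, and let $m_p=\sum_a\lambda_a^p$ with $0^0=1$. Then*
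$$\mathbb E_\Xi\,\mathrm{RGN}_i^2=\frac{(1-c_j)^2m_{2L-1}+\sigma_j^2\,m_{2L-i-j}\,m_{i+j-2}/d}{m_1}.$$
*If the $\lambda_a$ take at least two positive values, this is a strictly increasing function of $|i-(L+1-j)|$.*

*(c) In (b), let $d\to\infty$ with $\sigma_j\le1$. Suppose that the $\lambda_a$ stay bounded and their empirical law converges to a law with at least two positive support points. Then the smallest RGN is at layer $L+1-j$ with high probability.*

A shift in the middle layer thus gives that layer the lowest learning rate of all, even though tuning it is optimal for additive noise. With independent Gaussian layers, the same shift gives the tent of Section 3.1, which peaks in the middle. The proof is in Appendix A.5.

## 4 Locating the Shift With Fewer Examples

### 4.1 Criteria for Finding the Shifted Layer

**Cross-example gradient norm.** The bias in Theorem 2 comes from pairing each example with itself. Dropping those pairs gives
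$$U_i=\frac1{n(n-1)}\sum_{a\ne b}\langle g_i(x_a),g_i(x_b)\rangle .$$

**Proposition 1.** *Assume (C), with any widths, and suppose that only layer $j$ is shifted. If $n/\sqrt d\to\infty$, then $U_i/d_{i-1}$ is maximized at $i=j$ with high probability.*

This criterion needs no knowledge of $\phi$. Dividing by the fan-in also removes the factor $\gamma_{i-1}/\gamma_i$ in Theorem 1, which biases RGN toward layers that reduce the width.

**Second difference across depth.** Although $N_{ij}$ peaks in the wrong place, it has a kink at $i=j$. The kink is visible in one backward pass.

**Theorem 5.** *Assume (C) or (R), equal widths and $n=1$. Let $p_i=\chi^{i-L}\mathrm{RGN}_i^2/d$ for $1\le i\le L$, and set $p_0=p_1$ and $p_{L+1}=(1-\kappa)p_L$. For any set of shifted layers and every $i$,*
$$\frac{\chi^{i-L}}{\kappa}\,\big(2p_i-p_{i-1}-p_{i+1}\big)=\sigma_i^2+o_P(s^2).$$

One example therefore determines the share of the shift in every layer. This is possible because its label has $d$ coordinates, and the covariance of the error depends on how many layers the noise has passed through.

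### 4.2 Is Locating a Shift Easier Than Repairing It?

**Proposition 2.** *Assume (C), and let $\ell=d_L\sum_j\sigma_j^2\chi^{L-j}$. Without adaptation, $\mathbb E_x\|f-\tilde f\|^2=(1+o_P(1))\ell$. If $n=o(d)$, every predictor $\hat f$ computed from the target sample satisfies*
$$\mathbb E\,\mathbb E_x\|\hat f-\tilde f\|^2\ge(1-o(1))\,\ell,$$
*even if it is also given $W^0$, $W$ and all the $c_l$ and $\sigma_l$.*

Locating the shift takes one example, while removing a constant fraction of its loss takes $\Omega(d)$. The proofs for this section are in Appendix A.6.

## 5 Related Work

**Layer selection.** The criterion and the noise experiment are due to Lee et al. (2023), whose theory compares fixed choices of layers in two-layer networks. Xu et al. (2026) relate a covariance-normalized gradient to the residual that a linear adapter can correct, and derive guidance on layer placement when cross-layer coupling decays with distance. Quélennec et al. (2025) report that gradient rankings are stable across tasks. Theorem 2 gives one mechanism for such stability and the sample size at which it ends. We know of no earlier result that determines when RGN selects a shifted layer.

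**Signal propagation.** The overlap recursion and the factor $\chi$ come from Poole et al. (2016) and Schoenholz et al. (2017), and the ReLU formulas from Cho and Saul (2009). The rate $\pi/(\pi-1)$ appears in the analysis of batch normalization by Yang et al. (2019). The diagonal of $N$ is essentially the second moment of the Jacobian spectrum computed by Pennington et al. (2018). We justify such calculations by Gaussian conditioning, as in Yang (2020).

**Layerwise kernels.** Lou et al. (2022) use the forward and backward factors of layerwise tangent kernels to study which layers align with labels. Our $M_{ij}$ is a normalized squared norm of a block of the Fisher matrix. Martens and Grosse (2015) approximate these blocks by products of forward and backward factors, and Amari et al. (2019) study them in random networks. Our question requires comparing $M$ with $N$ and controlling the nonlinear residual uniformly in the width.

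**Balanced networks and moment estimators.** Theorem 4 builds on the aligned singular value decomposition of Arora et al. (2018). Given that decomposition, part (a) is a standard log-convexity argument. Splitting a squared minibatch gradient into signal and noise is also standard (McCandlish et al., 2018). Our criteria are moment estimators of variance components. Kong and Valiant (2018) used cross-example statistics to estimate signal strength in linear models from order $\sqrt d$ samples, and Proposition 1 applies that idea to each layer.

## 6 Discussion

In the models studied here, layerwise gradient norms record where a shift occurred, but the largest norm can point elsewhere. Depending on the network and the sample size, the shifted layer appears as a peak, as a kink, or as the reflection of a minimum.

Our nonlinear results assume fully connected layers, small shifts, noiseless labels, an output dimension proportional to the width, and pre-training that stays near initialization. They concern the selection made when fine-tuning begins. They do not cover the trained ResNets of Lee et al., and we have not tested the new criteria on real data. A natural next question is how the peak of Theorem 1 turns into the valley of Theorem 4 as pre-training aligns the layers.

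## References

- S. Amari, R. Karakida, M. Oizumi. Fisher information and natural gradient learning in random deep networks. AISTATS, 2019.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- Y. Lee, A. S. Chen, F. Tajwar, A. Kumar, H. Yao, P. Liang, C. Finn. Surgical fine-tuning improves adaptation to distribution shifts. ICLR, 2023.
- Y. Lou, C. Mingard, Y. Nam, S. Hayou. Feature learning and signal propagation in deep neural networks. ICML, 2022.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
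- S. McCandlish, J. Kaplan, D. Amodei, et al. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- J. Pennington, S. Schoenholz, S. Ganguli. The emergence of spectral universality in deep networks. AISTATS, 2018.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- A. Quélennec, N. Hezbri, P. Mozharovskyi, V.-T. Nguyen, E. Tartaglione. Study of training dynamics for memory-constrained fine-tuning. arXiv:2510.19675, 2025.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- Y. Xu, Y. Liang, S. Dai, T. Hu, T. N. Chan, C. Ma. Understanding and guiding layer placement in parameter-efficient fine-tuning of large language models. arXiv:2602.04019, 2026.
- G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.
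- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.

## A Appendix

Let $D_l=\operatorname{diag}\phi'(z_l)$, with $\phi'=0$ at its exceptional points. Let $J_i=W_LD_{L-1}\cdots W_{i+1}D_i$, with $J_L=I$. Writing $r=f-\tilde f$, we have
$$g_i=J_i^\top r\,h_{i-1}^\top .$$
A superscript $0$ means evaluation at $W^0$. A prime on a vector or matrix means evaluation at a second input $x'$. For random inputs, probabilities are over both inputs and weights.

We use two standard facts. First, the operator norms of $W_l^0$ and $\Xi_l$ are bounded in every $L^p$. Under (C) or (R), it follows that $\sup_x\|J_i\|_{\rm op}=O_P(1)$, $\sup_x\|h_l\|=O_P(\sqrt d)$ and $\|W_i\|^2=(1+o_P(1))d_i$. Second, a centered Gaussian vector $Y$ with covariance $\Gamma$ satisfies
$$\operatorname{Var}\|Y\|^2=2\operatorname{tr}\Gamma^2\le2\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma.\tag{1}$$

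### A.1 Forward and Backward Overlaps

We consider random inputs $x,x'$ that are either independent ($\rho_0=0$) or equal ($\rho_0=1$). For $l\ge1$, let $Z,Z'$ be standard normals with correlation $\rho_{l-1}$, and set
$$\rho_l=\mathbb E\phi(Z)\phi(Z'),\qquad\nu_l=\mathbb E\phi'(Z)\phi'(Z'),\qquad\omega_l=\mathbb E\phi'(Z)^2\phi'(Z')^2 .$$
For a fixed number of inputs, let $Q_l$ have entries $Q_l^{ab}=\langle h_l(x_a),h_l(x_b)\rangle/d_l$.

**Lemma 1.** *Let $W=W^0$.*

*(a) For the pair $x,x'$, the diagonal entries of $Q_l$ tend to $1$ and its off-diagonal entry tends to $\rho_l$, in probability.*

*(b) Suppose that $\mathbb E\phi(Z)=0$, and take four independent inputs. Then $\sqrt d\,(Q_l-I)$ is bounded in every $L^p$, and $\mathbb EQ_l^{12}=O(1/d)$. The sequences $(\sqrt d\,Q_l^{ab})_{0\le l<L}$, for $a<b$, converge jointly in law to independent copies of*
$$\eta_l=\mu\eta_{l-1}+\gamma_l^{-1/2}\zeta_l,\qquad\eta_{-1}=0,$$
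*where the $\zeta_l$ are independent standard normals.*

*Proof.* Given the earlier layers, $Q_l$ is an average of $d_l$ independent copies of $\phi(Y)\phi(Y)^\top$ with $Y\sim N(0,Q_{l-1})$. Call its conditional mean $\Psi(Q_{l-1})$. The map $\Psi$ is continuous and grows at most linearly. For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\big[\|Q_l-\Psi(Q_{l-1})\|^p\mid Q_{l-1}\big]\le C_pd^{-p/2}(1+\|Q_{l-1}\|)^p.\tag{2}$$
Part (a) follows by induction.

For (b), the claims at $l=0$ follow by writing the inputs as normalized Gaussian vectors. We have $\Psi(I)=I$, and $\Psi$ is smooth near $I$ because the Gaussian density is smooth in its covariance. For $a\ne b$, the derivative of $\Psi^{ab}$ in $Q^{ab}$ at $I$ is $(\mathbb EZ\phi(Z))^2=\mu$. Its other first derivatives vanish because $\phi$ is centered. Together with linear growth, this gives, for all $Q\succeq0$,
$$\|\Psi(Q)-I\|\le C\|Q-I\|,\qquad|\Psi^{ab}(Q)-\mu Q^{ab}|\le C\|Q-I\|^2.\tag{3}$$
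By induction, (2) and (3) give the moment bounds and $\mathbb EQ_l^{12}=O(1/d)$.

At $Q=I$, the variables $\phi(Y_a)\phi(Y_b)$, $a<b$, are centered and orthonormal. By Lyapunov's central limit theorem, the conditional law of the entries of $\sqrt{d_l}\,(Q_l-\Psi(Q_{l-1}))$ above the diagonal converges in probability to a standard Gaussian. This limit does not depend on the earlier layers, so (3) gives the joint convergence. ∎

Define $\hat T_{ij}=(d/d_L^2)\operatorname{tr}(J_iJ_i'^\top J_j'J_j^\top)$, which is symmetric in $i,j$.

**Lemma 2.** *Let $W=W^0$ and $i\le j$. Then $\hat T_{ij}$ is bounded in every $L^p$ and converges in probability to*
$$T_{ij}=\Big(\prod_{l=i}^{j-1}\nu_l\Big)\Big[\frac{\chi^{2(L-j)}}{\gamma_j}+\sum_{l=j}^{L-1}\chi^{2(L-1-l)}\Big(\prod_{k=j}^{l-1}\nu_k^2\Big)\Big(\frac{\omega_l-\chi^2}{\gamma_l}+\frac{\nu_l^2}{\gamma_{l+1}}\Big)\Big].\tag{4}$$
*Also, $\|J_j\|^2/d_L\to\chi^{L-j}$ in probability.*

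*Proof.* The moment bounds follow from those for operator norms. Write $\tau$ for the trace divided by the dimension.

**Decouple the weights from the forward pass.** Let $P_l$ project onto the span of $h_{l-1}$ and $h'_{l-1}$, and let $V$ be an independent copy of $W^0$. The two forward passes use only $W_lP_l$. Given these passes, the weights therefore have the same joint law as the matrices $W_lP_l+V_l(I-P_l)$. Each of these differs from $V_l$ by a matrix of rank at most two and operator norm $O_P(1)$. Replacing it by $V_l$ in the Jacobians changes normalized traces by $O_P(1/d)$, and we make this replacement.

Set $X_i=I$ and $X_{l+1}=V_{l+1}D_lX_lD_l'V_{l+1}^\top$. Define $Y_l$ by the same recursion from $Y_j=I$. We need the limit of $\tau(X_LY_L^\top)/\gamma_L$.

**One Gaussian factor.** Let $F,H$ be independent of $V_{l+1}$, with operator norms $O_P(1)$. Write $\bar F=V_{l+1}FV_{l+1}^\top$, and similarly $\bar H$. Then
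$$\frac1{d_{l+1}}\sum_a(\bar F_{aa}-\tau F)^2=o_P(1),\qquad\tau(\bar F\bar H^\top)=\tau F\,\tau H+\frac{\gamma_{l+1}}{\gamma_l}\tau(FH^\top)+o_P(1).\tag{5}$$
To see this, condition on $F,H$. Each $\bar F_{aa}$ has mean $\tau F$ and variance $O_P(1/d)$. This gives the first identity and the diagonal contribution to the second. For $a\ne b$, the product $\bar F_{ab}\bar H_{ab}$ has mean $\tau(FH^\top)/d_l$ and second moment $O_P(d^{-2})$. Products with disjoint index pairs are independent, so their sum divided by $d_{l+1}$ has variance $O_P(1/d)$.

**One diagonal factor.** Condition on $V$ and on the forward passes before layer $l$. This fixes $X_l$ and $Y_l$. The pairs $((D_l)_{aa},(D_l')_{aa})$ are independent, identically distributed and bounded. By Lemma 1(a), their moments converge to those of $(\phi'(Z),\phi'(Z'))$. Changing one pair changes each trace below by $O_P(1/d)$, so the traces concentrate by the Efron–Stein inequality. Taking their means gives
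$$\tau(D_lX_lD_l')=\nu_l\,\tau X_l+o_P(1),$$
$$\tau\big(D_lX_lD_l'(D_lY_lD_l')^\top\big)=\chi^2\tau(X_lY_l^\top)+(\omega_l-\chi^2)\,\tau X_l\,\tau Y_l+o_P(1).$$
In the second line we used the first identity in (5) to replace diagonal entries by normalized traces.

**Solve the recursion.** It follows that $\tau X_l\to\prod_{k=i}^{l-1}\nu_k$, and likewise for $Y_l$. Taking $x'=x$ proves the claim about $\|J_j\|$. The limit $y_l$ of $\tau(X_lY_l^\top)/\gamma_l$ satisfies $y_j=\gamma_j^{-1}\prod_{k=i}^{j-1}\nu_k$ and
$$y_{l+1}=\chi^2y_l+\Big(\prod_{k=i}^{l-1}\nu_k\Big)\Big(\prod_{k=j}^{l-1}\nu_k\Big)\Big(\frac{\omega_l-\chi^2}{\gamma_l}+\frac{\nu_l^2}{\gamma_{l+1}}\Big).$$
Hence $y_L$ is given by (4). ∎

Two special cases will be used. If $x'=x$, then $(\rho_l,\nu_l,\omega_l)=(1,\chi,\kappa\chi^2)$ and $T_{ij}=N_{ij}$. If the inputs are independent and $\phi$ is centered, then $(\rho_l,\nu_l,\omega_l)=(0,\mu,\chi^2)$ and $T_{ij}=\mu^{|i-j|}B_{\max(i,j)}$.

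We now pass to the pre-trained weights. Let $\Sigma_l=\mathbb E_xh_lh_l^\top$. Let $\Phi_i$ send a matrix $\Delta$ to the function $x\mapsto J_i\Delta h_{i-1}$, viewed in $L^2$ of the input distribution.

**Lemma 3.** *(a) Under (C), $\|\Sigma_l\|_{\rm op}$ and $\|\Phi_i\|_{\rm op}$ are $O_P(1)$, at both $W$ and $W^0$.*

*(b) Under (C) or (R), the limits in Lemma 1(a) and Lemma 2 hold at $W$. A uniformly random coordinate of $z_l(x)$ converges in law to $N(0,1)$.*

*(c) Under (C), $\|\Phi_i^*\Phi_j\|^2/(d_{i-1}d_{j-1})\to\gamma_L^2M_{ij}$ in probability.*

*Proof.* (a) The map $x\mapsto h_l$ is $O_P(1)$-Lipschitz. On our sphere, the Poincaré inequality bounds the variance of a $K$-Lipschitz function by $2K^2$. So the covariance of $h_l$ has operator norm $O_P(1)$. Its mean has norm $O_P(1)$ at $W$ by assumption. The same holds at $W^0$, since $\mathbb E\|\mathbb E_xh_l^0\|^2=d_l\,\mathbb EQ_l^{12}=O(1)$. Finally,
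$$\|\Phi_i\Delta\|_{L^2}^2\le\sup_x\|J_i\|_{\rm op}^2\,\|\Sigma_{i-1}\|_{\rm op}\,\|\Delta\|^2.$$

(b) We have $\mathbb E_x\|(W_l-W_l^0)h^0_{l-1}\|^2=o_P(d)$. Under (C) this follows from (a), and under (R) it is immediate. Induction over layers gives $\mathbb E_x\|z_l-z_l^0\|^2=o_P(d)$, and the same for $h_l$.

For a random coordinate $a$, it follows that $z_{l,a}-z^0_{l,a}\to0$ in probability. By Lemma 1(a), $z^0_{l,a}$ converges in law to $N(0,1)$. Since $\phi'$ is bounded and continuous almost everywhere, $\mathbb E\|D_l-D_l^0\|^2=o(d)$. Replacing the factors of $J_i$ one at a time gives $\mathbb E_x\|J_i-J_i^0\|^2=o_P(d)$. By Cauchy–Schwarz, all the normalized inner products and traces in question change by $o_P(1)$.

(c) Expanding the Frobenius norm with independent inputs $x_1,x_2$ gives
$$\frac{\|\Phi_i^*\Phi_j\|^2}{d_{i-1}d_{j-1}}=\frac{d_L^2}{d^2}\,\mathbb E_{x_1,x_2}K_{12},\qquad K_{ab}=d\,Q_{i-1}^{ab}Q_{j-1}^{ab}\,\hat T_{ij}(x_a,x_b).$$
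First take $W=W^0$. By Lemmas 1 and 2, $(K_{12},K_{34})$ is bounded in every $L^p$ and converges in law to two independent copies of $\eta_{i-1}\eta_{j-1}T_{ij}$. Each has mean $M_{ij}$, because $\mathbb E\eta_{i-1}\eta_{j-1}=\mu^{|i-j|}A_{\min(i,j)}$. So the mean of $\mathbb E_{x_1,x_2}K_{12}$ tends to $M_{ij}$, and its second moment $\mathbb EK_{12}K_{34}$ tends to $M_{ij}^2$. This proves the claim at $W^0$.

For general $W$, the estimates in (b) give
$$\|\Phi_i-\Phi_i^0\|_{\rm HS}^2\le2\,\mathbb E_x\big[\|J_i-J_i^0\|^2\|h_{i-1}\|^2+\|J_i^0\|^2\|h_{i-1}-h_{i-1}^0\|^2\big]=o_P(d^2).$$
By (a), $\Phi_i^*\Phi_j$ therefore changes by $o_P(d)$ in Frobenius norm. ∎

### A.2 Proof of Theorem 1

We first linearize the shift, with an error that is uniform in the width.

**Lemma 4.** *Assume (C) or (R), and let $t=\sum_j\sigma_j\Phi_j\Xi_j$. Then $\sup_x\|r\|=O_P(s\sqrt d)$ and $\|r+t\|_{L^2}=o_P(s\sqrt d)$.*

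*Proof.* The first claim follows by induction from $\|\tilde W_l-W_l\|_{\rm op}=O_P(s)$. For the second, set $t_1=\sigma_1\Xi_1x$ and $t_{l+1}=W_{l+1}D_lt_l+\sigma_{l+1}\Xi_{l+1}h_l$, so that $t_L=t$.

Restrict to the event $\max_l\|W_l\|_{\rm op}\le K$, whose probability can be made arbitrarily close to one. Given $W$ and $x$, each coordinate of $t_l$ is a centered Gaussian with variance at most $C_Ks^2$. Let $(z,u)$ be a uniformly random coordinate of $(z_l,t_l)$. Then
$$|\phi(z+u)-\phi(z)-\phi'(z)u|\le|u|\,\varepsilon,\qquad\varepsilon=\sup_{|v|\le|u|}|\phi'(z+v)-\phi'(z)|.$$
The variable $\varepsilon$ is bounded. It tends to zero in probability, because $u\to0$ and $z$ has a Gaussian limit law. Hence $\mathbb Eu^2\varepsilon^2\le(\mathbb Eu^4\,\mathbb E\varepsilon^4)^{1/2}=o(s^2)$ on our event. It follows that
$$\|\phi(z_l+t_l)-h_l-D_lt_l\|_{L^2}=o_P(s\sqrt d).$$

Put $e_l=\tilde z_l-z_l-t_l$ and $k_l=\tilde h_l-h_l-D_lt_l$. The last display gives $\|k_l\|_{L^2}\le C\|e_l\|_{L^2}+o_P(s\sqrt d)$. Also $e_1=(c_1-1)W_1x$ and
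$$e_{l+1}=\tilde W_{l+1}k_l+(c_{l+1}-1)W_{l+1}(h_l+D_lt_l)+\sigma_{l+1}\Xi_{l+1}D_lt_l .$$
Both $e_1$ and the last two terms have norm $O_P(s^2\sqrt d)$. Induction gives $\|e_L\|_{L^2}=o_P(s\sqrt d)$, and $e_L=-(r+t)$. ∎

Let $H_i(x,x')=\langle g_i(x),g_i(x')\rangle$.

**Lemma 5.** *Under (C) or (R), for equal or independent random inputs,*
$$\frac{H_i(x,x')}{d\,d_{i-1}\gamma_L^2}=\sum_j\sigma_j^2\rho_{i-1}\rho_{j-1}T_{ij}+o_P(s^2).$$
*The formula for equal inputs also holds for $S_i=\frac1n\sum_a\|g_i(x_a)\|^2$. The formula for independent inputs also holds for $U_i$ when $n\ge2$.*

*Proof.* We have $H_i=\langle J_i^\top r,J_i'^\top r'\rangle\langle h_{i-1},h'_{i-1}\rangle$. By Lemma 4, replacing $r$ by $-t$ changes the first factor by $o_P(s^2d)$.

Given $W,x,x'$, the pair $(J_i^\top t,J_i'^\top t')$ is a centered Gaussian vector of dimension $O(d)$, whose covariance has operator norm $O_P(s^2)$. By (1) and polarization, the inner product of its two parts has variance $O_P(s^4d)$. Its mean is
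$$\sum_j\sigma_j^2\,\frac{\langle h_{j-1},h'_{j-1}\rangle}{d_{j-1}}\,\frac{d_L^2}{d}\,\hat T_{ij}.$$
Lemma 3(b) now gives the first claim.

For the averages, note that $\sup_{x,x'}|H_i|=O_P(s^2d^2)$. On the event that this supremum is at most $Ks^2d^2$, the error divided by $s^2$ is bounded, so it tends to zero in $L^1$. The same holds for any average of identically distributed copies. Then let $K\to\infty$. ∎

*Proof of Theorem 1.* We use the decomposition
$$\Big\|\frac1n\sum_ag_i(x_a)\Big\|^2=\Big(1-\frac1n\Big)U_i+\frac1nS_i,\tag{6}$$
whose first term is absent when $n=1$.

**Individual examples.** Lemma 5 gives, under either (C) or (R),
$$S_i=d\,d_{i-1}\gamma_L^2\Big(\sum_j\sigma_j^2N_{ij}+o_P(s^2)\Big).\tag{7}$$

**Population gradient.** Let $G_i=\mathbb E_xg_i=\Phi_i^*r$. By Lemmas 3(a) and 4, $\|G_i+\Phi_i^*t\|=o_P(s\sqrt d)$. Given $W$, the matrix $\Phi_i^*t$ is a centered Gaussian. Its covariance has operator norm $O_P(s^2/d)$ and trace $\sum_j\sigma_j^2\|\Phi_i^*\Phi_j\|^2/d_{j-1}$. By (1) and Lemma 3(c),
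$$\|G_i\|^2=d_{i-1}\gamma_L^2\Big(\sum_j\sigma_j^2M_{ij}+o_P(s^2)\Big).\tag{8}$$

**Pairs of examples.** Given $W$ and $\Xi$, $U_i$ is a U-statistic with mean $\|G_i\|^2$. The variance formula of Hoeffding (1948) implies
$$\operatorname{Var}U_i\le\frac4n\,\mathbb E_x\langle g_i,G_i\rangle^2+\frac4{n^2}\,\mathbb E_{x,x'}H_i^2 .$$
Let $\delta=\sup_x\|J_i^\top r\|=O_P(s\sqrt d)$. The first expectation is at most $\delta^2\|G_i\|^2\|\Sigma_{i-1}\|_{\rm op}=O_P(s^4d^2)$. The second is at most $\delta^4\|\Sigma_{i-1}\|^2=O_P(s^4d^3)$. Therefore
$$U_i=\|G_i\|^2+s^2d\cdot O_P\big(n^{-1/2}+\sqrt d/n\big).\tag{9}$$

**Combining the terms.** Each of $1/n$, $n^{-1/2}$ and $\sqrt d/n$ is at most $d^{-1/2}(1+d/n)$. Substituting (7)–(9) into (6) and dividing by $\|W_i\|^2$ gives the stated formula with additive error $o_P(s^2(1+d/n))$. All entries of $M$ and $N$ are positive, so this is a relative error of $o_P(1)$. ∎

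### A.3 Proof of Theorem 2

**Shape of the two terms.** Write $M_{ij}=u_{\min(i,j)}v_{\max(i,j)}$, where $u_i=\mu^{-2i}A_i$ and $v_i=\mu^{2i}B_i$. For any widths,
$$u_{i+1}-u_i=\frac{\mu^{-2(i+1)}}{\gamma_i}>0,\qquad v_i-v_{i+1}=\frac{\mu^{2i}\chi^{2(L-i)}}{\gamma_i}>0.\tag{10}$$
So $i\mapsto M_{ij}$ has its unique maximum at $j$.

Now take equal widths and $\mu<1<\chi$. By (10), $u$ and $v$ are strictly convex. So are $\chi^{-i}$ and $\chi^{-i}(1+\kappa(L-i))$ on $\{1,\dots,L\}$. Hence both $M_{ij}$ and $N_{ij}$ are strictly convex in $i$ on $\{1,\dots,j\}$ and on $\{j,\dots,L\}$. Both are strictly decreasing on the second range.

Let $\beta=d/(n+d)$. By Theorem 1, up to a factor common to all layers, $\mathrm{RGN}_i^2$ equals $F_i+o_P(1)$, where
$$F_i=\sum_j\frac{\sigma_j^2}{s^2}\big((1-\beta)M_{ij}+\beta N_{ij}\big).$$

**Part (a).** Let $i>1$ be an unshifted layer. If $i<L$, then $F_{i-1}+F_{i+1}-2F_i\ge c$. If $i=L$, then $F_{L-1}-F_L\ge c$. Here $c>0$ depends only on $\phi$ and $L$. In either case, a neighbor of $i$ has larger RGN with high probability.

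**Part (b).** Now $\beta\to1/(1+\alpha)$. By the shape properties, the limit of $F_i$ can be maximized only at $1$ or $j$. Layer $j$ is strictly larger when $\alpha$ exceeds
$$\frac{N_{1j}-N_{jj}}{M_{jj}-M_{1j}}=\frac{\chi^{2(L-j)}(\chi^{j-1}-1)(1+\kappa(L-j))}{(A_j-\mu^{2(j-1)})\,B_j}=\alpha_j,$$
and strictly smaller when $\alpha<\alpha_j$. ∎

### A.4 Proof of Theorem 3

**The profile.** Take independent inputs and write $\rho_{l-1}=\cos\theta_l$, so $\theta_1=\pi/2$. The Gaussian integrals for ReLU (Cho and Saul, 2009) give
$$\nu_l=1-\theta_l/\pi,\qquad\omega_l=2\nu_l,\qquad\rho_l=\nu_l\rho_{l-1}+\frac{\sin\theta_l}{\pi}.\tag{11}$$
Equivalently, $1-\rho_l=\int_0^{\theta_l}(1-u/\pi)\sin u\,du$. Hence
$$\nu_l(1-\rho_{l-1})\le1-\rho_l<1-\rho_{l-1}.$$
So $\rho_l$ and $\nu_l$ increase with $l$, $\nu_l\ge\frac12$, and $\sin\theta_{l+1}\ge\sqrt{\nu_l}\sin\theta_l>0$.

The bracket in (4) telescopes to $b_j$, where $b_L=1$ and $b_l=2\nu_l+\nu_l^2b_{l+1}$. By (6) and Lemma 5,
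$$\frac{\mathrm{RGN}_i^2}{\sigma_j^2d}=\Big(1-\frac1n\Big)R_i+\frac{1+2(L-\max(i,j))}{n}+o_P(1),\tag{12}$$
where
$$R_i=\rho_{i-1}\rho_{j-1}\,b_{\max(i,j)}\prod_{l=\min(i,j)}^{\max(i,j)-1}\nu_l .$$
Let $j\ge2$. Since $\rho_i>\nu_i\rho_{i-1}$, the sequence $R_i$ is strictly increasing up to $i=j$. For $j\le i<L$, the recursion for $b_i$ and (11) show that
$$R_{i+1}-R_i\ \text{ has the sign of }\ b_{i+1}-2\pi\cot\theta_i.\tag{13}$$

**The sign is negative for $i\ge7$.** Let $w_l=b_l\sin\theta_l$. Since $\sin\theta_l\le\pi(1-\nu_l)$,
$$w_l\le2\pi\nu_l(1-\nu_l)+\nu_l^{3/2}w_{l+1}.$$
We have $w_L\le1$, and $1-\nu^{3/2}\ge\frac32\nu(1-\nu)$ on $[0,1]$. Downward induction gives $w_l\le4\pi/3$. Thus $b_{i+1}\le4\pi/(3\sqrt{\nu_i}\sin\theta_i)$, and the sign in (13) is negative whenever $\rho_{i-1}\sqrt{\nu_i}>2/3$. This product increases with $i$ and exceeds $0.68$ at $i=7$.

**The remaining layers.** Iterating (11) gives $\sin\theta_8\approx0.5876$ and the rounded values in the first three rows below. The last row starts from $b_8\le4\pi/(3\sin\theta_8)$ and applies the recursion for $b_l$, rounding upward. It is valid for every $L\ge i+1$, because $b_L=1$.

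| $i$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\rho_{i-1}$ | 0.3183 | 0.4937 | 0.6048 | 0.6810 | 0.7359 | 0.7772 |
| $\nu_i$ | 0.6031 | 0.6644 | 0.7068 | 0.7384 | 0.7633 | 0.7834 |
| $2\pi\cot\theta_i$ | 2.110 | 3.567 | 4.772 | 5.842 | 6.830 | 7.761 |
| upper bound on $b_{i+1}$ | 2.89 | 3.52 | 4.21 | 5.00 | 5.95 | 7.13 |

The sign in (13) is therefore negative for all $i\ge3$. If $L\ge5$, then $b_5\ge1$, so $b_4>1.91$ and $b_3>2.17$. In that case the sign is positive at $i=2$.

**Conclusion.** The second term of (12) is constant for $i\le j$ and strictly decreasing afterwards. If $j\ge3$, then $R_i$ has its unique maximum at $j$ and has weight at least $\frac12$, which proves (b). If $j=2$ and $L\ge5$, its unique maximum is at $3$, which proves (c).

For (a), only $j\le2$ remains. If $j=1$, then $R_i=0$ and the second term selects layer 1. If $j=2$, it remains to compare layer 2 with layer 3, when the latter exists. The table gives $R_3=\rho_2\rho_1\nu_2b_3<1$, while the numerator of the second term drops by $2$ between these layers. For $n=2$, layer 2 is therefore selected. ∎

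### A.5 Proof of Theorem 4

**Aligned bases.** Take a compact singular value decomposition $W_1=O_1\Lambda^{1/2}O_0^\top$. By balancedness and induction, $O_{l+1}=W_{l+1}O_l\Lambda^{-1/2}$ has orthonormal columns and $W_{l+1}=O_{l+1}\Lambda^{1/2}O_l^\top$. In particular, $\|W_l\|^2=\operatorname{tr}\Lambda$ for every layer. Complete $O_0$ and $O_L$ to orthonormal bases, and pad the diagonal entries $\lambda_a$ of $\Lambda$ with zeros.

Let $\Gamma$ be the gradient of the target loss with respect to the product $W_L\cdots W_1$. The gradient in layer $i$ is $G_i=(W_L\cdots W_{i+1})^\top\Gamma\,(W_{i-1}\cdots W_1)^\top$. Writing $\Gamma$ in the two bases gives
$$\|G_i\|^2=\sum_{a,b}\Gamma_{ab}^2\,\lambda_a^{L-i}\lambda_b^{i-1}.\tag{14}$$

**Part (a).** For $1<i<L$, each term of (14) is at most the geometric mean of the corresponding terms at $i-1$ and $i+1$. Cauchy–Schwarz gives the inequality. The inequality makes the sequence $\mathrm{RGN}_i$ convex, so its maximum is attained at an endpoint.

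**Part (b).** Since $\mathbb Exx^\top=I$,
$$\Gamma=(1-c_j)W_L\cdots W_1-\sigma_jW_L\cdots W_{j+1}\Xi_jW_{j-1}\cdots W_1 .$$
Hence $\mathbb E\Gamma_{ab}^2=(1-c_j)^2\lambda_a^L\mathbf 1_{a=b}+\sigma_j^2\lambda_a^{L-j}\lambda_b^{j-1}/d$, and (14) gives the formula.

Put $p=L-1$ and $k=i-(L+1-j)$, so that $|k|\le p$. The part that depends on $i$ is $m_{p-k}m_{p+k}$. Its terms with $\lambda_a,\lambda_b>0$ sum to
$$\sum_{a,b}(\lambda_a\lambda_b)^p\cosh\big(k\log(\lambda_b/\lambda_a)\big).$$
This is strictly increasing in $|k|$ when two positive values differ. The remaining terms are nonnegative, have a sum that is even in $k$, and vanish unless $|k|=p$.

**Part (c).** As a function of the standard Gaussian matrix $\sqrt d\,\Xi_j$, the quantity $\|G_i\|/(\sigma_j\sqrt d)$ is Lipschitz with constant $\lambda_{\max}^{L-1}/d$. By the Gaussian Poincaré inequality, its variance tends to zero. Its second moment is $m_{p-k}m_{p+k}/d^2$ plus a bounded term that does not depend on $i$. Applying the argument of (b) to the limiting law shows that the gap between $k=0$ and each other $k$ has a positive limit. ∎

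### A.6 Proofs for Section 4

*Proof of Proposition 1.* If $n/\sqrt d\to\infty$, then (8) and (9) give $U_i/d_{i-1}=\sigma_j^2\gamma_L^2(M_{ij}+o_P(1))$. By (10), $M_{ij}$ is uniquely maximized at $i=j$. ∎

*Proof of Theorem 5.* By (7),
$$p_i=\sum_j\sigma_j^2\chi^{L-j}\big(1+\kappa(L-\max(i,j))\big)+o_P(s^2)\qquad(1\le i\le L).$$
With the stated boundary values, this gives
$$p_i-p_{i+1}=\kappa\sum_{j\le i}\sigma_j^2\chi^{L-j}+o_P(s^2)\qquad(0\le i\le L).$$
Subtracting the equation for $i-1$ from the equation for $i$ proves the claim. ∎

*Proof of Proposition 2.*

**Loss without adaptation.** Given $W$, the function $t$ is a centered Gaussian in $L^2$. Its covariance has operator norm $O_P(s^2/d)$. By Lemma 3(b) and the averaging argument in Lemma 5, its trace is
$$\sum_j\sigma_j^2\,\mathbb E_x\big[\|J_j\|^2\|h_{j-1}\|^2\big]/d_{j-1}=(1+o_P(1))\,\ell.$$
By (1) and Lemma 4, both $\|t\|_{L^2}^2$ and $\|r\|_{L^2}^2$ equal $(1+o_P(1))\ell$.

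**A second target with the same labels.** Let $P_l$ project onto the span of $\tilde h_{l-1}(x_1),\dots,\tilde h_{l-1}(x_n)$, and set $\Xi_l^\dagger=\Xi_l(2P_l-I)$. The matrix $2P_l-I$ is orthogonal and depends on $\Xi$ only through earlier layers. Conditioning on one layer at a time shows that $\Xi^\dagger$ has the same law as $\Xi$, given $W^0$, $W$ and the sample inputs.

Let $\tilde f^\dagger$ be the target built from $\Xi^\dagger$. Since $\Xi_l^\dagger P_l=\Xi_lP_l$, the two targets have the same hidden activations and labels on the sample. Every predictor therefore has the same expected loss against both.

**The two targets are far apart.** Applying Lemma 4 to both targets gives, in $L^2$,
$$\tilde f-\tilde f^\dagger=2t-2\sum_j\sigma_j\Phi_j(\Xi_jP_j)+o_P(s\sqrt d).$$
We have $\|\Xi_jP_j\|\le\sqrt n\,\|\Xi_j\|_{\rm op}=o_P(\sqrt d)$, so the sum is negligible by Lemma 3(a). Thus $\|\tilde f-\tilde f^\dagger\|_{L^2}^2=(4+o_P(1))\ell$. By the parallelogram law and Fatou's lemma,
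$$2\,\mathbb E\|\hat f-\tilde f\|_{L^2}^2=\mathbb E\|\hat f-\tilde f\|_{L^2}^2+\mathbb E\|\hat f-\tilde f^\dagger\|_{L^2}^2\ge\tfrac12\,\mathbb E\|\tilde f-\tilde f^\dagger\|_{L^2}^2\ge(2-o(1))\,\ell.\qquad∎$$
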